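# Proximal Elliptic Regularization and Convergence in the Energy Norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong convergence theorem of Kaplan and Tichatschke for the generalized proximal point method requires strong monotonicity up to a compact term. We extend it to problems in which suitable smoothing operators compensate for the missing monotonicity, subject to a bound on the length of the trajectory.

The extension applies to the planar *minimal surface problem*, with or without an obstacle, if the data are of class $C^2$ and the solution lies in $H^2\cap W^{1,\infty}$. On nested regular triangulations, and under the original conditions on the parameters, the known convergence in $W^{1,1}$ improves to convergence in the norm of $H^1$. Logarithmically many arbitrary changes of the mesh are also allowed. If all changes are that rare, the mesh size can be replaced by its square in the summability condition. Some restriction on the meshes is necessary: polylogarithmically many changes can destroy convergence in $H^1$.

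**Keywords:** proximal point algorithms, strong convergence, variational inequalities, minimal surface problem, finite elements.

**AMS subject classification:** 47J20, 47H05, 49Q05, 65K15, 65N30

## 1 Introduction

In a real Hilbert space $V$ with norm $\|\cdot\|$ and dual $V'$ we study the problem

$$VI(\mathcal Q,\varphi,K)\qquad \text{find } u\in K,\ p\in\partial\varphi(u):\quad \langle \mathcal Q(u)+p,v-u\rangle\ge0\quad\forall\,v\in K.$$

Here $K$ is closed and convex, $\mathcal Q$ is a single-valued monotone operator with $K\subset D(\mathcal Q)$, and $\varphi$ is proper, convex and lower semicontinuous.

The proximal point method of Martinet [13] and Rockafellar [16] converges weakly, but in general not strongly, as Güler [7] showed. The classical conditions for norm convergence involve strong monotonicity, compactness, interiority or symmetry; see [2], [3], [14] and the survey [15]. Norm convergence can also be forced by altering the method [17].

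Kaplan and Tichatschke [10] combined proximal steps with a successive discretization in their *generalized proximal point method (GPP-method)*. Their Theorem 1(iii) gives strong convergence if $\mathcal Q$ is strongly monotone up to a compact linear term. The minimal surface operator lacks this property. For it, their Theorem 3 gives weak convergence in $V=H^1(\Omega)$ and norm convergence in $W^{1,1}(\Omega)$, provided $\sum h_k/\chi_k<\infty$. Here $h_k$ is the mesh size and $\chi_k$ the regularization parameter.

We know of no later result on $H^1$-convergence of these iterates. The $H^1$-estimates in [9] concern the discrete minimal surfaces themselves, and the recent analysis [11] of proximal methods for obstacle problems treats uniformly elliptic quadratic energies.

Our Theorem 1 contains [10, Theorem 1(iii)] as a special case and reaches operators of minimal surface type. Put $t_n=\sum_{k<n}1/\chi_k$. For the minimal surface problem on a polygon, with $C^2$ data, a solution in $H^2\cap W^{1,\infty}$, regular triangulations and summable errors, we obtain the following.

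- If $\sum h_k/\chi_k<\infty$ and the meshes are nested, the iterates converge in the norm of $H^1$. One may also make $O(\log t_n)$ arbitrary changes of the mesh in the first $n$ steps (Theorem 2).
- The weaker condition $\sum h_k^2/\chi_k<\infty$ gives convergence in $W^{1,p}$ for all $p<2$. It gives convergence in $H^1$ if the mesh changes only $O(\log t_n)$ times in the first $n$ steps (Theorem 2).
- Under the hypotheses of [10] alone, convergence in $H^1$ can fail, even with $O(\log^{134}t_n)$ changes (Theorem 3).

Several tools are borrowed. The Lyapunov function of Lemma 1 comes from [10], and the second-order consistency estimate follows Falk [6]. Testing with a regularized state, and time-weighted estimates of the velocity, are familiar from Brézis [1]. Our counterexample drags a vector along slowly varying constraints, as in [8] and [12]. That frequent remeshing can be harmful is known for parabolic equations [5]. The main new device is an average of mollifiers over logarithmically many scales, which nearly preserves every regular finite element space.

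Section 2 states the method and the assumptions, and Section 3 contains the abstract convergence analysis. Minimal surfaces are treated in Section 4, and Section 5 lists what remains open.

## 2 Generalized proximal point method

Let $K^k\subset D(\mathcal Q)$ be closed convex sets, not necessarily contained in $K$. Let $\varphi_k$ be convex functionals, Gâteaux-differentiable on $K^k$, and let $r:V\to\mathbb R$ be convex and Gâteaux-differentiable. Throughout, the controlling sequences satisfy

$$0<\chi_k\le\bar\chi,\qquad \delta_k\ge0,\qquad \sum_k\delta_k/\chi_k<\infty.\tag{1}$$

**GPP-Method** [10]: Starting from $u^1\in D(\mathcal Q)$, choose $u^{k+1}\in K^k$ such that, for all $v\in K^k$,

$$(P^k)\quad \langle \mathcal Q(u^{k+1})+\nabla\varphi_k(u^{k+1})+\chi_k(\nabla r(u^{k+1})-\nabla r(u^k)),v-u^{k+1}\rangle\ge-\delta_k\|v-u^{k+1}\|.$$

Fix a solution $u^*$ of $VI(\mathcal Q,\varphi,K)$ and a symmetric monotone operator $\mathcal B\in\mathcal L(V,V')$. We write $b(v)=\langle\mathcal Bv,v\rangle$ and

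$$D(u,v)=r(u)-r(v)-\langle\nabla r(v),u-v\rangle,\qquad F_k(v,z)=\langle\mathcal Q(v),z-v\rangle+\varphi_k(z)-\varphi_k(v).$$

**Assumption 1**

(1-i) $\nabla r$ is Lipschitz continuous on $D(\mathcal Q)$. There are $m>0$ and $\tilde\chi\ge0$ with $2\tilde\chi\bar\chi<1$ such that
$$\tfrac{\tilde\chi}2\,b(u-v)+D(u,v)\ge m\|u-v\|^2\quad\forall\,u,v\in D(\mathcal Q).$$

(1-ii) There are $w^k\in K^k$ and $\eta_k\ge0$ with $\sum\|w^k-u^*\|^2<\infty$ and $\sum\eta_k/\chi_k<\infty$ such that
$$G_k(v):=-F_k(v,w^k)+\eta_k(1+\|v-u^*\|^2)\ge b(v-u^*)\quad\forall\,v\in K^k.$$

**Remark 1** Condition (1-i) is taken from [10]. That paper also assumes that $K^k\subset K$, that $\varphi_k\ge\varphi$ on $K$, that $\mathcal Q-\mathcal B$ is monotone, and that
$$\|w^k-u^*\|\le Ch_k,\quad \|\mathcal Q(w^k)-\mathcal Q(u^*)\|_{V'}\le C\sigma_k,\quad \varphi_k(w^k)-\varphi(u^*)\le C\sigma_k,$$
with $\sum(h_k+\sigma_k)/\chi_k<\infty$. For $v\in K^k$ these conditions give
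$$\begin{aligned}-F_k(v,w^k)&\ge b(v-w^k)+\langle\mathcal Q(w^k),v-w^k\rangle+\varphi(v)-\varphi(u^*)-C\sigma_k\\&\ge b(v-u^*)-C(h_k+\sigma_k)(1+\|v-u^*\|),\end{aligned}$$
because $u^*$ is a solution. Hence they imply (1-ii). ◇

**Assumption 2** There are a symmetric operator $\mathcal A\in\mathcal L(V,V')$, uniformly bounded symmetric operators $\mathcal A_t\in\mathcal L(V,V')$ for $t\ge2$, and functions $\beta,\gamma\ge0$ with $t\gamma(t)\to0$ as $t\to\infty$, such that:

(2-i) $\langle\mathcal A_tv,v\rangle\to\langle\mathcal Av,v\rangle$ for every $v$, and $\mathcal B+\hat{\mathcal B}+\mathcal A$ is strongly monotone for some compact linear $\hat{\mathcal B}$.

Moreover, for each $R$ there is a constant $C$ such that, for all $k$, all $t\ge2$ and all $v\in K^k$ with $\|v\|\le R$:

(2-ii) $\langle\mathcal A_t(v-u^*),v-u^*\rangle\le Ct\,G_k(v)$;

(2-iii) some $z\in K^k$ with $\|z\|\le C$ satisfies $F_k(v,z)\le C(G_k(v)+\gamma(t))$ and, for all $v'\in D(\mathcal Q)$,
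$$\langle\nabla r(v)-\nabla r(v'),z-w^k\rangle\le\langle\mathcal A_t(v-u^*),v-v'\rangle+C\big(\beta(t)+\sqrt{G_k(v)+\gamma(t)}\big)\|v-v'\|.$$

**Remark 2** Suppose that $\mathcal B+\hat{\mathcal B}$ is strongly monotone, as in [10, Theorem 1(iii)]. After doubling $\eta_k$ we have $F_k(v,w^k)\le G_k(v)$. Then Assumption 2 holds with $\mathcal A_t=\mathcal A=0$, $\beta=\gamma=0$ and $z=w^k$. In general, $z-w^k$ is to be thought of as a smoothed copy of $v-u^*$, and $\beta$ measures the correction needed to make it feasible. ◇

## 3 Convergence analysis of the GPP-method

We abbreviate
$$e^k=u^k-u^*,\quad \Delta^k=u^{k+1}-u^k,\quad D_k=D(u^*,u^k),\quad G_k=G_k(u^{k+1}),\quad \ell_n=\sum_{k<n}\|\Delta^k\|.$$
The three-point identity reads
$$\langle\nabla r(u^{k+1})-\nabla r(u^k),e^{k+1}\rangle=D_{k+1}-D_k+D(u^{k+1},u^k).$$
Together with $(P^k)$ and the convexity of $\varphi_k$ it gives, for every $z\in K^k$,
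$$\begin{aligned}D_{k+1}-D_k+D(u^{k+1},u^k)\le{}&\chi_k^{-1}\big(F_k(u^{k+1},z)+\delta_k\|z-u^{k+1}\|\big)\\&+\langle\nabla r(u^{k+1})-\nabla r(u^k),z-u^*\rangle.\end{aligned}\tag{2}$$

**Lemma 1** Under Assumption 1 the sequence $\{u^k\}$ is bounded, and
$$\sum\|\Delta^k\|^2<\infty,\qquad \sum G_k/\chi_k<\infty.$$
Moreover, $b(e^k)\to0$ and $\{D_k\}$ converges.

**Proof.** Put $\Lambda_k=D_k+\tilde\chi b(e^k)\ge m\|e^k\|^2$. By (1-i),
$$D(u^{k+1},u^k)\ge m\|\Delta^k\|^2-\tilde\chi\big(b(e^k)+b(e^{k+1})\big).$$
Take $z=w^k$ in (2), use $b(e^{k+1})\le G_k$, and apply Young's inequality to the last term. This yields
$$\Lambda_{k+1}-\Lambda_k+\tfrac m2\|\Delta^k\|^2+(1-2\tilde\chi\bar\chi)\frac{G_k}{\chi_k}\le C\Big(\frac{\eta_k+\delta_k}{\chi_k}+\|w^k-u^*\|^2\Big)(1+\Lambda_{k+1}).$$
The coefficients on the right are summable. Hence $\{\Lambda_k\}$ is bounded and convergent, and both series converge. In particular $b(e^{k+1})\le G_k\to0$, so $\{D_k\}$ converges too. □

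**Theorem 1** Let Assumptions 1 and 2 hold for a solution $u^*$ that is a weak limit point of $\{u^k\}$, and suppose that
$$\lim_{n\to\infty}\beta(t_n)\,\ell_n=0.\tag{3}$$
Then the whole sequence $\{u^k\}$ converges strongly to $u^*$.

**Proof.** Write $a_t(v)=\langle\mathcal A_tv,v\rangle$. By symmetry,
$$2\langle\mathcal A_te^{k+1},\Delta^k\rangle=a_t(e^{k+1})-a_t(e^k)+a_t(\Delta^k).$$
Insert into (2) the point $z$ that (2-iii) assigns to $v=u^{k+1}$. Split $z-u^*=(z-w^k)+(w^k-u^*)$ and take $v'=u^k$. Young's inequality and $1\le\bar\chi/\chi_k$ give
$$\tfrac12\big(a_t(e^k)-a_t(e^{k+1})\big)\le D_k-D_{k+1}+\alpha_k+C\frac{\gamma(t)}{\chi_k}+C\beta(t)\|\Delta^k\|,$$
where
$$\alpha_k=C\Big(\frac{G_k+\delta_k}{\chi_k}+\|\Delta^k\|^2+\|w^k-u^*\|^2\Big).$$
The sequence $\{\alpha_k\}$ is summable and independent of $t$.

Sum over $i\le k<n$ with $t=t_n$, and apply (2-ii) to $u^n\in K^{n-1}$:
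$$\tfrac12a_{t_n}(e^i)\le D_i-D_n+\sum_{k\ge i}\alpha_k+C\big(t_nG_{n-1}+t_n\gamma(t_n)+\beta(t_n)\ell_n\big).\tag{4}$$
Since $t_n\to\infty$, the series $\sum(t_n-t_{n-1})/t_n$ diverges. On the other hand $\sum(t_n-t_{n-1})G_{n-1}<\infty$ by Lemma 1. Thus $t_nG_{n-1}\to0$ along a subsequence. Passing to the limit in (4) along it, we find
$$\tfrac12\langle\mathcal Ae^i,e^i\rangle\le D_i-\lim_kD_k+\sum_{k\ge i}\alpha_k.$$
The right-hand side tends to zero as $i\to\infty$.

Now take a subsequence with $e^i\rightharpoonup0$. Along it $\langle\hat{\mathcal B}e^i,e^i\rangle\to0$ and $b(e^i)\to0$, so (2-i) forces $\|e^i\|\to0$. Therefore $\lim D_k=0$. Finally, $m\|e^k\|^2\le D_k+\tilde\chi b(e^k)\to0$ for the whole sequence. □

**Remark 3** Under the hypotheses of [10, Theorem 1(iii)], part (i) of that theorem provides a weak limit point that is a solution. By Remarks 1 and 2, Theorem 1 then applies with $\beta=0$. This recovers the strong convergence proved there, and does so without the weak continuity of $\nabla r$ required in [10, (16)]. ◇

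## 4 Applications

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain with boundary $\Gamma$, and put $d(x)=\operatorname{dist}(x,\Gamma)$. We take $V=H^1(\Omega)$, $r(v)=\|v\|^2$ and $\varphi=\varphi_k=0$. Then (1-i) holds with $\mathcal B=0$ and $\tilde\chi=0$. The $L^p$-norm is denoted by $\|\cdot\|_p$.

Let $\{\mathcal T_k\}$ be a regular sequence of triangulations: they are conforming and their angles are uniformly bounded below. We denote by $h_T$ the diameter of a triangle $T$, by $h_k$ the largest diameter in $\mathcal T_k$, by $V^k$ the continuous piecewise affine functions, and by $I_k$ nodal interpolation. We say that $\mathcal T_k$ *refines* $\mathcal T_{k-1}$ if each of its triangles lies in a triangle of $\mathcal T_{k-1}$. The two may coincide.

Besides the usual interpolation estimates [4], we use the following consequences of regularity. The constant $\kappa\in(0,1)$ depends only on $\Omega$ and the angle bound.

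- (M1) The triangles touching $T$ are bounded in number and have diameters comparable to $h_T$. All others have distance greater than $\kappa h_T$ from $T$.
- (M2) Every vertex $a\notin\Gamma$ of $T$ satisfies $d(a)\ge2\kappa h_T$.
- (M3) Let $F$ be a vertex or an edge of the mesh, and let $x\in T$. Then $\operatorname{dist}(x,F)$ is at least $\kappa\operatorname{dist}(x,F\cap T)$ if $F$ meets $T$, and at least $\kappa h_T$ otherwise.

### 4.1 Minimal surface problem and related variational inequalities

**Formulation and properties of the problem**

Let $f\in L^\infty(\Omega)$ and $g,\psi\in C^2(\bar\Omega)$, with $\psi\le g$ on $\Gamma$. Put
$$J(v)=\int_\Omega\big(\sqrt{1+|\nabla v|^2}-fv\big)dx,\qquad \mathcal Q=J',$$
$$K=\{v\in V: v=g\text{ on }\Gamma,\ v\ge\psi\},\qquad K^k=\{v\in V^k: v=I_kg\text{ on }\Gamma,\ v\ge I_k\psi\}.$$
The obstacle may be absent, in which case the inequality constraints are omitted. The term $f$ covers the equation of prescribed mean curvature. As in [10, Theorem 3], we suppose that there is a solution
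$$u^*\in H^2(\Omega)\cap W^{1,\infty}(\Omega).$$
We take $w^k=I_ku^*\in K^k$, so that $\|w^k-u^*\|\le Ch_k$.

**Remark 4** Let $\phi\ge0$ be a nonzero test function, $x_0\in\Omega$, and $v_j=u^*+\phi(j(\cdot-x_0))$. Then $v_j\in K$ for large $j$, $v_j\rightharpoonup u^*$ and $\langle\mathcal Q(v_j),v_j-u^*\rangle\to0$. But $\|\nabla(v_j-u^*)\|_2$ is a positive constant. So neither the compactness condition of [10] nor a growth condition in the norm of $V$ can hold. ◇

Define
$$\mu=-\operatorname{div}\frac{\nabla u^*}{\sqrt{1+|\nabla u^*|^2}}-f.$$
Then $\langle\mathcal Q(u^*),e\rangle=\int\mu e$ for $e\in H_0^1(\Omega)$. Without an obstacle, $\mu=0$. With an obstacle, $\mu\ge0$ and $\mu q=0$, where $q=u^*-\psi$. Since $D^2u^*=D^2\psi$ a.e. on $\{q=0\}$, we have $\mu\in L^\infty(\Omega)$.

Put $\Phi(s)=\sqrt{1+s^2}-1$ and $E(v)=\int_\Omega\Phi(|\nabla v|)$. The function $\Phi$ is convex, comparable to $\min(s,s^2)$, and satisfies $\Phi(2s)\le4\Phi(s)$. Hence $E(v+w)\le2E(v)+2E(w)$, and
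$$\|\nabla v\|_1^2\le CE(v)\quad\text{on bounded subsets of }V.\tag{5}$$

**Proposition 1** *Let $\eta_k$ be a sufficiently large constant multiple of $h_k^2$. For $v\in K^k$ and $e=v-w^k$,*
$$-Ch_k^2\le J(v)-J(w^k)\le G_k(v),\tag{6}$$
$$E(v-u^*)+E(e)+\Big(\int\mu e\Big)^++h_k^2\le CG_k(v).\tag{7}$$
*In particular, Assumption 1 holds if $\sum h_k^2/\chi_k<\infty$.*

**Proof.** For $\xi,\xi_0\in\mathbb R^2$ with $|\xi_0|\le\|\nabla u^*\|_\infty$,
$$c\,\Phi(|\xi-\xi_0|)\le\Phi(|\xi|)-\Phi(|\xi_0|)-\frac{\xi_0\cdot(\xi-\xi_0)}{\sqrt{1+|\xi_0|^2}}\le\tfrac12|\xi-\xi_0|^2.$$
The lower bound follows from the positivity of the Hessian when $|\xi-\xi_0|\le1$, and then from convexity along rays. Applying these bounds to $\nabla v$ and $\nabla w^k$, we get
$$J(v)-J(w^k)\ge cE(v-u^*)+\int\mu e-Ch_k^2.$$
With an obstacle we have $e\ge-I_kq$, and so $\int\mu e\ge\int\mu(q-I_kq)\ge-Ch_k^2$. By convexity, $G_k(v)\ge J(v)-J(w^k)+\eta_k$. These inequalities imply (6) and (7). □

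**Smoothing on many scales**

Let $\rho_\varepsilon$ be a smooth nonnegative radial mollifier supported in the disc $B(0,\varepsilon)$. For $t\ge2$, let $\pi_t$ be the probability measure $\frac3{\log t}\frac{d\varepsilon}\varepsilon$ on $[t^{-1},t^{-2/3}]$. Put
$$\rho^t=\int\rho_\varepsilon\,d\pi_t,\qquad \zeta_\varepsilon=\min\{1,(d/\varepsilon-1)^+\}.$$
Functions in $H_0^1(\Omega)$, and all gradients, are extended by zero outside $\Omega$. For $e\in V^k\cap H_0^1(\Omega)$ define
$$S_\varepsilon e=I_k\big(\zeta_\varepsilon\,(\rho_\varepsilon*e)\big),\qquad S^te=\int S_\varepsilon e\,d\pi_t\ \in V^k\cap H_0^1(\Omega).$$

**Lemma 2** With $C$ independent of $k$, $t$ and $e$,
$$E(S^te)\le CE(e),\qquad \|S^te-e\|_1\le Ct^{-2/3}\|\nabla e\|_1,\tag{8}$$
$$\|\nabla S^te-\rho^t*\nabla e\|_{L^2(\Omega)}\le\frac C{\log t}\|\nabla e\|_2.\tag{9}$$

**Proof.** Fix a triangle $T$, an interior point $x$ of $T$, and $\varepsilon<1$. Let $P(x)$ be the maximum of $|\nabla e|$ over the triangles touching $T$, including $T$. Let $M_\varepsilon(x)$ be the mean of $|\nabla e|$ over $B(x,(3+1/\kappa)\varepsilon)$. Put $R_\varepsilon=|\nabla S_\varepsilon e-\rho_\varepsilon*\nabla e|$. We distinguish three cases.

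(a) *$\varepsilon\le\kappa h_T$.* At vertices of $T$ on $\Gamma$, both $e$ and $S_\varepsilon e$ vanish. At the other vertices $\zeta_\varepsilon=1$ by (M2). Hence (M1) gives, on $T$,
$$|S_\varepsilon e-e|\le\varepsilon P,\qquad |\nabla S_\varepsilon e-\nabla e|\le C(\varepsilon/h_T)P.$$
Moreover, $|\rho_\varepsilon*\nabla e-\nabla e|(x)$ is at most $2P(x)$, and it vanishes if $\varepsilon\le\operatorname{dist}(x,\partial T)$.

(b) *$\varepsilon>\kappa h_T$ and $\zeta_\varepsilon\equiv1$ on $T$.* On $T$, the first and second derivatives of $\rho_\varepsilon*e$ are bounded by $CM_\varepsilon(x)$ and $CM_\varepsilon(x)/\varepsilon$, respectively. Thus $R_\varepsilon(x)\le C(h_T/\varepsilon)M_\varepsilon(x)$.

(c) *$\varepsilon>\kappa h_T$ and $\zeta_\varepsilon\not\equiv1$ on $T$.* Then $d(x)\le(2+1/\kappa)\varepsilon$, so $e$ vanishes on a fixed proportion of the disc defining $M_\varepsilon(x)$. Poincaré's inequality gives $|\rho_\varepsilon*e|\le C\varepsilon M_\varepsilon(x)$ on $T$. Hence $\zeta_\varepsilon(\rho_\varepsilon*e)$ has Lipschitz constant at most $CM_\varepsilon(x)$ on $T$, and $R_\varepsilon(x)\le CM_\varepsilon(x)$.

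In all cases $|\nabla S_\varepsilon e|\le C(P+M_\varepsilon)$. In cases (b) and (c) we also have $|S_\varepsilon e-\rho_\varepsilon*e|\le C\varepsilon M_\varepsilon$. Now (8) follows from (M1), Jensen's inequality and $\|\rho_\varepsilon*e-e\|_1\le\varepsilon\|\nabla e\|_1$.

For (9), integrate the bounds on $R_\varepsilon$ over all scales:
$$\int_0^1R_\varepsilon(x)\frac{d\varepsilon}\varepsilon\le CP(x)\Big(1+\log\frac{h_T}{\operatorname{dist}(x,\partial T)}\Big)+C\sup_\varepsilon M_\varepsilon(x)+C\int_\Omega\frac{|\nabla e(y)|\,dy}{(d(x)+|x-y|)^2}.$$
It suffices to bound the $L^2$-norm of each term by $C\|\nabla e\|_2$. For the first term, the square of the logarithmic factor has bounded mean on each triangle. For the second, use the Hardy–Littlewood maximal theorem.

The kernel of the third term is comparable to the symmetric kernel $(d(x)+d(y)+|x-y|)^{-2}$. Since $\Gamma$ lies in finitely many lines, $\int_{\Omega\cap B(x,R)}d^{-1/2}\le CR^{3/2}$. Summation over $R=2^jd(x)$, $j\ge0$, gives
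$$\int_\Omega\frac{d(y)^{-1/2}\,dy}{(d(x)+|x-y|)^2}\le Cd(x)^{-1/2}.$$
Schur's test completes the proof. □

**Proposition 2** *Assumption 2 holds with $\beta(t)=1/\log t$, $\gamma(t)=t^{-4/3}$ and*
$$\langle\mathcal A_tv,v'\rangle=2\int_\Omega(\rho^t*\nabla v)\cdot\nabla v',\quad \langle\mathcal Av,v'\rangle=2\int_\Omega\nabla v\cdot\nabla v',\quad \langle\hat{\mathcal B}v,v'\rangle=\int_\Omega vv'.$$

**Proof.** The kernels $\rho^t$ form an even approximate identity. This gives symmetry, uniform boundedness and (2-i).

Let $v\in K^k$ with $\|v\|\le R$. Split $\nabla(v-u^*)=p_1+p_2$ according to whether its modulus is at most $1$ or exceeds $1$. Since $\|\rho^t\|_2\le Ct$,
$$\tfrac12\langle\mathcal A_t(v-u^*),v-u^*\rangle\le\|p_1\|_2^2+2\|p_2\|_1+\|\rho^t\|_2\|p_2\|_1\|p_2\|_2\le CtE(v-u^*).$$
With (7), this proves (2-ii).

For (2-iii), put $e=v-w^k$ and $s=h_k+t^{-2/3}$. We first construct $c^k\in V^k\cap H_0^1(\Omega)$ such that
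$$z:=w^k+S^te+c^k\in K^k,\qquad \|\nabla c^k\|_2\le Cs,\qquad \|c^k\|_2\le Cs^2.\tag{10}$$
Without an obstacle take $c^k=0$. Otherwise extend $q$ to a function in $H^2(\mathbb R^2)$.

Let $\varepsilon\le t^{-2/3}$, and let $a$ be a vertex with $\zeta_\varepsilon(a)>0$, so that $\varepsilon<d(a)$. By (M1) and (M2), the triangles meeting $B(a,\varepsilon)$ have diameter at most $Cd(a)$. They therefore lie in $B(a,R_a)$, where $R_a=C_1\min\{d(a),s\}$. On this disc, $q$ differs from an affine function by at most $CR_a\|D^2q\|_{L^2(B(a,R_a))}$. Both $I_k$ and mollification reproduce affine functions. As $e\ge-I_kq$, we obtain
$$(\rho_\varepsilon*e)(a)\ge-q(a)-c(a),$$
where, with a sufficiently large $C_2$,
$$c(x)=C_2\min\{d(x),s\}\,\Big\|\Big(2-\frac{|\cdot-x|}{C_1s}\Big)^+D^2q\Big\|_{L^2(\mathbb R^2)}.$$
Since $q,c\ge0$ on $\bar\Omega$, it follows that $S^te\ge-q-c$ at every vertex. So $c^k=I_kc$ makes $z$ feasible.

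Put $H(x)=\|D^2q\|_{L^2(B(x,(2C_1+1)s))}$. On the triangle containing $x$, the function $c$ is bounded by $CsH(x)$ and has Lipschitz constant at most $CH(x)$. By Fubini's theorem $\|H\|_2\le Cs$, and (10) follows.

Now set $y=z-w^k$ and $\Theta=G_k(v)+\gamma(t)$. By (5) and (7)–(10), we have $\|z\|\le C$, $s^2\le C\Theta$, $E(y)\le C\Theta$ and
$$\int\mu y\le\int\mu e+C\big(t^{-2/3}\|\nabla e\|_1+s^2\big)\le C\Theta.$$
The elementary inequality $\min(2,s_1)\,s_2\le C(\Phi(s_1)+\Phi(s_2))$ gives
$$\langle\mathcal Q(v)-\mathcal Q(u^*),y\rangle\le C\big(E(v-u^*)+E(y)\big)\le C\Theta.$$
Also $-\langle\mathcal Q(v),e\rangle\le J(w^k)-J(v)\le Ch_k^2$. Adding these three estimates, we get $F_k(v,z)=\langle\mathcal Q(v),y-e\rangle\le C\Theta$.

Finally,
$$\langle\nabla r(v)-\nabla r(v'),y\rangle-\langle\mathcal A_t(v-u^*),v-v'\rangle\le2\big(\|\nabla y-\rho^t*\nabla(v-u^*)\|_{L^2(\Omega)}+\|y\|_2\big)\|v-v'\|.$$
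The first norm is at most $C/\log t+Cs$, by (9), (10) and $\|w^k-u^*\|\le Ch_k$. The second is at most $C\|\nabla y\|_1\le C\sqrt\Theta$, by Sobolev's inequality and (5). □

**Application of the GPP-method**

It remains to verify (3). We consider two rules for choosing the meshes.

**(A)** $\sum h_k^2/\chi_k<\infty$, and $\mathcal T_k\ne\mathcal T_{k-1}$ for only $O(\log t_n)$ indices $k\le n$.

**(B)** $\sum h_k/\chi_k<\infty$, and $\mathcal T_k$ fails to refine $\mathcal T_{k-1}$ for only $O(\log t_n)$ indices $k\le n$.

Nested meshes need not give nested sets $K^k$. The next lemma controls the discrepancy.

**Lemma 3** Suppose that $\mathcal T_k$ refines $\mathcal T_{k-1}$ for $j<k\le l$. Then there are $s^k\in V^k$ with $K^{k-1}+s^k\subset K^k$ and
$$\sum_{k=j+1}^l\big(\|s^k\|_{W^{1,1}(\Omega)}+\|s^k\|^2\big)\le Ch_j.$$

**Proof.** Write $I=I_{k-1}$, and let $Z$ be the union of $\Gamma$ and the vertices of $\mathcal T_{k-1}$. Suppose first that there is an obstacle. For $v\in K^{k-1}$ write
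$$v+g-Ig-\psi=v_0+\omega,\qquad v_0=v-I\psi\ge0,\quad \omega=(g-\psi)-I(g-\psi).$$
On $T\in\mathcal T_{k-1}$ the function $v_0$ is affine, $\omega$ vanishes at the vertices, and $|\nabla\omega|\le Ch_T$. On $\Gamma$ we have $v_0+\omega=g-\psi\ge0$.

If $T$ has an edge in $\Gamma$, write $x\in T$ as $(1-\lambda)x'+\lambda a$, with $x'$ on that edge and $a$ the opposite vertex. Then $v_0(x)\ge-(1-\lambda)\omega(x')$, and so
$$(v_0+\omega)(x)\ge\omega(x)-(1-\lambda)\omega(x')\ge-C\lambda h_T^2.$$
For any $T$ and any of its vertices $a$, we also have $(v_0+\omega)(x)\ge-Ch_T|x-a|$. By (M3), these bounds give
$$v_0+\omega\ge-Ch_T\operatorname{dist}(\cdot,Z)\quad\text{on }T.$$

Let $\tilde h\in V^{k-1}$ equal, at each vertex, the largest diameter of the adjacent triangles. Put $\sigma=C\tilde h\operatorname{dist}(\cdot,Z)$ with $C$ large, or $\sigma=0$ if there is no obstacle. Then $s^k=I_k(g-Ig+\sigma)$ satisfies $K^{k-1}+s^k\subset K^k$. It vanishes on unrefined triangles, and $|s^k|+|\nabla s^k|\le Ch_T$ on each $T\in\mathcal T_{k-1}$. The sum in question is therefore at most
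$$C\sum_{k=j+1}^l\ \sum_{T\in\mathcal T_{k-1}\setminus\mathcal T_k}h_T|T|.$$
For a.e. $x$, the triangles in this sum that contain $x$ form a strictly decreasing chain. Their areas decrease geometrically, because a proper subtriangle has a neighbour of comparable area inside its parent. So their diameters sum to at most $Ch_j$. Integration over $x$ finishes the proof. □

**Proposition 3** *Let $\delta_k=0$ for all $k$. Under (A) or (B), $\ell_n=o(\log t_n)$.*

**Proof.** Divide the indices into maximal intervals, called runs, on which the meshes are equal in case (A) and nested in case (B). The point $u^{k+1}$ minimizes $J+\chi_k\|\cdot-u^k\|^2$ on $K^k$. If $k-1$ and $k$ lie in one run, compare it with $u^k$ in case (A), and with $u^k+s^k$ in case (B). For $j<l$ in one run, summation and (6) give
$$\sum_{k=j+1}^l\chi_k\|\Delta^k\|^2\le G_j+\begin{cases}Ch_j^2&\text{in case (A)},\\ Ch_j&\text{in case (B)}.\end{cases}$$
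In case (B) we used Lemma 3 and $|J(w^j)-J(w^l)|\le Ch_j$.

Let $l$ exhaust the run, divide by $\chi_j$, and sum over $j$. By Lemma 1,
$$\sum_k\omega_k\|\Delta^k\|^2<\infty,\qquad \omega_k:=1+\chi_k(t_k-t_{k_0})=\frac{t_{k+1}-t_{k_0}}{t_{k+1}-t_k},$$
where $k_0$ is the first index of the run containing $k$.

Comparison with $\int dt/t$ shows that each run contributes at most $1+\log(\bar\chi t_n)$ to $\sum_{k<n}1/\omega_k$. This sum is therefore $O(\log^2t_n)$. The Cauchy–Schwarz inequality yields
$$\ell_n\le\ell_i+C\Big(\sum_{k\ge i}\omega_k\|\Delta^k\|^2\Big)^{1/2}\log t_n.$$
Divide by $\log t_n$, let $n\to\infty$, and then let $i\to\infty$. □

**Theorem 2** Consider the problem of this subsection, with or without an obstacle, with a solution $u^*\in H^2(\Omega)\cap W^{1,\infty}(\Omega)$. Let the triangulations be regular, and let (1) hold. Then the iterates of the GPP-method have the following properties.

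(i) If $\sum h_k^2/\chi_k<\infty$, they converge to $u^*$ weakly in $H^1(\Omega)$ and strongly in $W^{1,p}(\Omega)$ for $1\le p<2$.

(ii) If (A) or (B) holds, then
$$\lim_{k\to\infty}\|u^k-u^*\|_{H^1(\Omega)}=0.$$
In particular, this holds for nested triangulations with $\sum h_k/\chi_k<\infty$.

**Proof.** (i) By Lemma 1 the iterates are bounded in $H^1$ and $G_k\to0$. By (5) and (7), $u^{k+1}-w^k\to0$ in $W_0^{1,1}(\Omega)$. Boundedness and Hölder's inequality give the assertion.

(ii) If all $\delta_k$ vanish, combine (i), Propositions 1–3 and Theorem 1.

In general, let $\mathcal P_k$ denote the exact $k$-th step. It is a proximal mapping, hence well defined and nonexpansive. Adding the variational inequalities for $u^{k+1}$ and $\mathcal P_ku^k$ gives $\|u^{k+1}-\mathcal P_ku^k\|\le\delta_k/(2\chi_k)$. The hypotheses persist after a shift of the indices, so the exact iterates started from $u^i$ at step $i$ converge strongly to $u^*$. Consequently
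$$\limsup_{k\to\infty}\|u^k-u^*\|\le\sum_{k\ge i}\frac{\delta_k}{2\chi_k},$$
and the right-hand side tends to zero as $i\to\infty$. □

**Remark 5** Let $\chi_k$ be constant, and generate an arbitrary new regular mesh whenever $k$ is a power of two, with $h_k$ of order $k^{-\alpha}$. Then rule (A) gives convergence in $H^1$ for $\alpha>1/2$. The result of [10] requires $\alpha>1$ and gives convergence in $W^{1,1}$. ◇

### 4.2 Failure of strong convergence under frequent remeshing

Let $\Omega=(-1,1)^2$ and $f=g=0$, without an obstacle, so that $u^*=0$. Take $\chi_k=1/2$ and $\delta_k=0$.

**Theorem 3** For these data there are $u^1\in K$ and a regular sequence of triangulations such that $\sum h_k<\infty$, the mesh changes $O(\log^{134}k)$ times in the first $k$ steps, and
$$\inf_k\|u^k-u^*\|_{H^1(\Omega)}>0.$$

**Proof.** Write $[u,w]=\int_{\mathbb R^2}\nabla u\cdot\nabla w$ and $|w|_D=[w,w]^{1/2}$. We shall take $\|u^1\|=1$. Here $(P^k)$ is the equation
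$$(\Delta^k,w)_{H^1}+\langle\mathcal Q(u^{k+1}),w\rangle=0\quad\forall\,w\in K^k.$$
Testing with $u^{k+1}$ gives $\|u^k\|\le1$ and $\sum\|\Delta^k\|^2\le1$, whatever meshes are chosen. Moreover,
$$|[\Delta^k,w]|\le\|\nabla w\|_1+\|w\|_2\le C\|\nabla w\|_1\quad\forall\,w\in K^k.\tag{11}$$
We construct test functions that slowly concentrate at the origin and keep a positive product with the iterates.

*Step 1: the test functions.* Write $x=e^{-s}(\cos\theta,\sin\theta)$. For $\phi\in H^1(\mathbb R)$ put $X\phi=\phi(s)\cos2\theta$, so that $|X\phi|_D^2=\pi\int(\phi'^2+4\phi^2)$. Let $\lambda_\sigma(s)=e^{-2|s-\sigma|}$, and let $C_\sigma$ be the circle $|x|=e^{-\sigma}$. Green's formula and a direct calculation give
$$[u,X\lambda_\sigma]=4\int_0^{2\pi}u|_{C_\sigma}\cos2\theta\,d\theta,\qquad |X\lambda_\tau-X\lambda_\sigma|_D\le C|\tau-\sigma|^{1/2}\tag{12}$$
for $u\in H_0^1(\Omega)$. The integral vanishes if $u$ agrees with an affine function on $C_\sigma$.

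Choose $\phi_0\ne0$ with a real even Fourier transform $\hat\phi_0\in C_c^\infty(-1,1)$. Define
$$a_n=2\phi_n-\phi_n',\qquad \phi_{n,\sigma}=\phi_n-\int_\sigma^\infty a_n(\tau)\lambda_\tau\,d\tau,\qquad \phi_{n+1}=\phi_{n,-\infty}.$$
Integration shows that $\phi_{n,\sigma}(\sigma)=0$. Since $\hat\lambda_0=4/(4+\xi^2)$,
$$\hat\phi_{n+1}=\frac{i\xi-2}{i\xi+2}\,\hat\phi_n=-e^{-2i\arctan(\xi/2)}\hat\phi_n.$$
So $|X\phi_n|_D$ is independent of $n$, and $\phi_n$ and each of its derivatives are bounded uniformly in $n$. As $-\lambda_\tau''+4\lambda_\tau$ is four times the Dirac mass at $\tau$, the functions $\phi_{n,\sigma}$ are uniformly bounded in $W^{2,\infty}(\mathbb R)$.

The derivative of $2\arctan(\xi/2)$ lies in $[4/5,1]$ for $|\xi|\le1$. Repeated integration by parts in the Fourier inversion formula therefore gives, for every $M$,
$$|\phi_n(s)|+|\phi_n'(s)|\le C_M(n+|s|)^{-M}\quad\text{for }s\notin[n/2,2n].$$
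It follows that
$$\|\phi_{n,2n}-\phi_n\|_{H^1}+\|\phi_{n,n/2}-\phi_{n+1}\|_{H^1}+\|\phi_{n,\sigma}\|_{H^1(\mathbb R\setminus[n/4,3n])}\le Cn^{-9},\tag{13}$$
uniformly in $\sigma$. For the last term we also use the exponential decay of $\lambda_\tau$.

*Step 2: the meshes.* Fix a large $n$ and $\sigma\in[n/2,2n]$. Choose powers of two $N$ and $h$ with
$$n^{18}\le N<2n^{18},\qquad e^{-\sigma}/8<Nh\le e^{-\sigma}/4.$$
For $0\le j<6n$, tile the frame $2^{-j-1}\le|x|_\infty\le2^{-j}$ by squares of side $\min\{h,2^{-j}/N\}$. Tile the remaining central square by squares of side $2^{-6n}/N$. The sides of neighbouring squares differ by a factor of at most two. Triangulate squares with hanging nodes from their centres, and cut all others by parallel diagonals. The resulting meshes $\mathcal T$ are uniformly regular, and near $C_\sigma$ they are uniform with spacing $h$.

Let $U$ be the union of the closed squares that meet $C_\sigma$. It consists of $O(N)$ triangles, connected through edges. Each edge interior to $U$ is a diagonal of the parallelogram formed by its two triangles. Replacing this one edge by the other diagonal gives a *flipped mesh*. There are $O(N)$ flipped meshes, and they too are uniformly regular.

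Multiply $\phi_{n,\sigma}$ by a cutoff with uniformly bounded derivatives that equals $1$ on $[n/4,3n]$ and is supported in $[n/4-1,3n+1]$. Applying $X$ gives a function $Y$ that vanishes on $C_\sigma$ and satisfies $|D^jY|\le C|x|^{-j}$ for $j\le2$. On its support the local mesh size is at most $C|x|/N$. Its interpolation error on $\mathcal T$ is therefore $O(\sqrt n/N)$ in $|\cdot|_D$.

Set the values of the interpolant to zero at the vertices in $U$, and call the result $W_{n,\sigma}$. This alters $O(N)$ values by $O(1/N)$ each, and so changes the function by $O(N^{-1/2})$ in $|\cdot|_D$. Using (13) and the size of the support, we get
$$|W_{n,\sigma}-X\phi_{n,\sigma}|_D\le Cn^{-9},\qquad \|\nabla W_{n,\sigma}\|_1\le Ce^{-n/4}.\tag{14}$$
Since $W_{n,\sigma}$ vanishes on $U$, it is an admissible test function on $\mathcal T$ and on every flipped mesh.

*Step 3: one block of iterations.* A *cycle* consists of one step on each flipped mesh, followed by one step on $\mathcal T$. The *block* $(n,\sigma)$ repeats this cycle until a cycle occurs in which $\sum\|\Delta^k\|^2\le N^{-6}$. This takes at most $N^6$ cycles, hence $O(N^7)$ steps.

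Let $u$ be the last iterate of the block. It is piecewise affine on $\mathcal T$. For each flipped mesh, it lies within $CN^{-5/2}$ of a function that is piecewise affine on that mesh. A flipped triangle overlaps each of the two original triangles in an area of order $h^2$. So the jumps of $\nabla u$ across the edges interior to $U$ are at most $Ch^{-1}N^{-5/2}$.

Thus $\nabla u$ oscillates by at most $Ch^{-1}N^{-3/2}$ on $U$. As $C_\sigma$ has length $O(Nh)$, the function $u$ differs on $C_\sigma$ from an affine function by $O(N^{-1/2})$. By (12),
$$|[u,X\lambda_\sigma]|\le Cn^{-9}.\tag{15}$$

*Step 4: the whole sequence.* Stage $n$ runs through the blocks $(n,\sigma_l)$, where
$$\sigma_l=2n-\tfrac32\,l\,n^{-6},\qquad l=0,\dots,n^7.$$
It then makes $\lceil e^{n/8}\rceil$ further steps on the last mesh. We perform the stages $n_0,n_0+1,\dots$, starting from $u^1=W_{n_0,2n_0}/\|W_{n_0,2n_0}\|$.

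We follow the quantity $[u^k,W]$, where $W$ is the test function of the current block. By (13), (14) and Poincaré's inequality, its initial value is at least some $c_0>0$, for all large $n_0$. Its changes in stage $n$ are bounded as follows.

- The proximal steps change it by $O(e^{n/8}e^{-n/4})$ in total, by (11) and (14).
- Each replacement of $W_{n,\sigma_l}$ by $W_{n,\sigma_{l+1}}$ changes it by at most
$$Cn^{-9}+\int_{\sigma_{l+1}}^{\sigma_l}|a_n(\tau)|\,|[u,X\lambda_\tau]|\,d\tau\le Cn^{-9},$$
by (12), (14) and (15). There are $n^7$ such replacements.
- The passage to the first test function of stage $n+1$ changes it by $O(n^{-9})$, by (13) and (14).

The total change is at most $C\sum_{n\ge n_0}n^{-2}$, which is below $c_0/2$ for large $n_0$. Since $|W|_D\le C$, the norms $\|u^k\|$ stay bounded away from zero.

Stage $n$ has $O(e^{n/8})$ steps, each with $h_k\le Ce^{-n/2}$. Hence $\sum h_k<\infty$. It contains $O(n^7N^7)=O(n^{133})$ changes of the mesh. For $n>n_0$, every index $k$ in stage $n$ satisfies $k\ge e^{(n-1)/8}$. So the first $k$ steps contain $O(\log^{134}k)$ changes. □

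## 5 Conclusion

For the minimal surface problem, convergence of the GPP-method in the energy norm depends on how the meshes are changed. With the regularity and parameter conditions of [10], it holds under successive refinement, and it survives logarithmically many arbitrary remeshings. Neither quasi-uniformity nor a discrete maximum principle is needed. The example of Theorem 3 satisfies all hypotheses of [10, Theorem 3], so for unrestricted regular meshes the range $p<2$ in Theorem 2(i) is sharp.

We have not determined the critical number of remeshings, and the exponent $134$ was not optimized. The argument gives no rate of convergence in $H^1$, and the finite element analysis has been carried out in two dimensions only.
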